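\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\tp}[1]{\mathcal{T}[#1]}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\WL}{\mathrm{WL}}
\newcommand{\aml}{\alpha_{\mathrm{ML}}}

\begin{document}

\title{Beating the decay rate of maximum likelihood under the multispecies coalescent: The case of exact gene trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With three species, one allele per species and exactly known gene trees, maximum likelihood (ML) is known to be optimal for recovering the species tree topology. We ask whether its failure probability still decays at the best exponential rate in the number of loci when more alleles or species are sampled. We keep the exact gene trees and assume a clock and a known, common population size. With at least two alleles per species, a single method has a strictly larger rate than ML at every resolved species tree. For three species with $k$ alleles each, we find the best rate among methods that treat the species symmetrically, and attain it without knowing the divergence times. We also list all sampling designs for which one consistent symmetric method has the best rate at every tree.
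\end{abstract}

\section{Introduction}

Because of incomplete lineage sorting, the genealogies of different loci may disagree with one another and with the species tree. The multispecies coalescent is the standard model of this disagreement~\cite{RY03}. Under it, reconstruction methods can be ranked by the exponential rate at which their failure probability decays as loci are added.

Roch~\cite{Roc12} computed these rates for seven methods, with three species, one allele per species and error-free gene trees. Maximum likelihood (ML), which in this setting coincides with GLASS~\cite{MR10} and the Maximum Tree (MT)~\cite{LYP10}, has the best rate. It also cannot be improved: a single coalescence in the internal branch gives ML the answer, and without one the data are symmetric in the three species. Larger samples are listed in~\cite{Roc12} as a direction for further study. For general trees and samples, Mossel and Roch~\cite{MR10}, building on~\cite{Tak89,Ros02}, showed that the rate of GLASS is at least the length of the shortest branch. A bound of matching order for all methods, with one allele per species, appears in~\cite{DNR15}. The three-taxon comparison has also been carried out for sequence data~\cite{ZY21}.

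Here we ask whether the optimality of ML survives larger samples. We are not aware of earlier work on this question, and the answer is almost always no. We compute the rate of ML for every resolved tree and every sample, and characterize the trees at which a consistent symmetric method can do better. One method does better at all of them and is worse nowhere. With two or more alleles per species it beats ML, and every Bayesian method with a fixed prior of full support, at every resolved tree. For three species with equal sample sizes we obtain the optimal rate explicitly. These turn out to be the only designs in which ML is suboptimal and yet a uniformly optimal method exists.

It is known in other models that likelihood methods can have suboptimal error exponents~\cite{KK86,FM02}. Our methods weight the likelihood by a target exponent, an idea due to Feder and Merhav~\cite{FM02}. The work lies in determining which targets are attainable under the coalescent.

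\section{Materials and Methods}

\subsection{Multispecies coalescent: Multiple alleles}

There are $n\ge3$ species. At each of $L$ independent loci we sample $k_i\ge1$ alleles from species $i$. We call $(k_1,\ldots,k_n)$ the {\it design} and put $K=\sum_ik_i$. All populations have the same known size, and time runs backwards in coalescent units.

A species tree is identified with its array $S=(S_{ij})_{i\ne j}$ of divergence times. Thus the set $\U$ of species trees consists of the nonnegative symmetric arrays with $S_{ij}\le\max\{S_{il},S_{jl}\}$. We write $S\le R$ for the entrywise order, $S\vee R\in\U$ for the entrywise maximum, $\|\cdot\|$ for the maximum norm and $\tp{S}$ for the rooted topology. A tree is {\it resolved} if it is binary and its $n-2$ internal branches have positive length. The trees with a given resolved topology form an open subset of $\U$. The true tree is always assumed to be resolved.

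Species $i$ and $j$ share a population at time $u$ if $S_{ij}\le u$, and each pair of lineages in a common population coalesces at rate $1$. We observe the resulting gene trees $G_1,\ldots,G_L$ exactly, including their coalescence times. Let $\C(S)$ be the set of gene trees in which, for all $i\ne j$, no allele of $i$ coalesces with an allele of $j$ before time $S_{ij}$. The law $\P_S$ of a gene tree has density~\cite{RY03}
\begin{equation}\label{eq:density}
f_S(G)=\mathbf{1}\{G\in\C(S)\}\exp\left(-\int_0^\infty N_S(u)\,du\right),
\end{equation}
where $N_S(u)$ counts the pairs of lineages of $G$ that share a population of $S$ at time $u$. The reference measure is counting measure on merger sequences times Lebesgue measure on merger times. The log-likelihood is $\LL(S)=\sum_\ell\ln f_S(G_\ell)$.

Let $e$ be an internal branch of a resolved tree $S$, spanning the time interval $I_e$. Let $X,Y$ be the two clades that merge at the bottom of $e$, and $Z$ the clade that joins them at the top. We call $e$ {\it thin} if at least two of $X,Y,Z$ carry only one sampled allele each.

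Let $S^e$ be the tree obtained by raising all $X$--$Y$ divergence times to the top of $e$. Under $\P_{S^e}$, the numbers $x(u),y(u),z(u)$ of lineages ancestral to $X,Y,Z$ are independent processes up to that time. Put
\begin{equation}\label{eq:beta}
\beta(S)=\min_e\left\{-\ln\E_{S^e}\exp\left(-\int_{I_e}x(u)y(u)\,du\right)\right\},
\end{equation}
and call the minimizing branches {\it bottlenecks}. For unresolved $S$ put $\beta(S)=0$.

\subsection{Multilocus methods}

A method, possibly randomized, maps the gene trees to a topology. It {\it fails} if the output is not $\tp{S}$, and it is {\it consistent} if its failure probability tends to $0$ at every resolved $S$. It is {\it symmetric} if permuting species that have equal sample sizes, together with their alleles, permutes the distribution of the output in the same way. We call such permutations {\it admissible}.

\paragraph{ML/GLASS/MT}
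Let $\widehat S$ be the largest tree such that all gene trees lie in $\C(\widehat S)$. It is obtained by single-linkage clustering of the minimum interspecific coalescence times~\cite{MR10}, and it maximizes $\LL$ (see~\cite{LYP10}, or~\eqref{eq:ratio} below). The output is $\tp{\widehat S}$.

\paragraph{Bayes}
Fix a prior probability on $\U$ that has full support and does not depend on $L$. The output is a topology of largest posterior probability.

\paragraph{Weighted likelihood}
Let $\gamma$ be a real function on resolved trees, and let $\Gamma_L$ be the set of trees with entries in $\{0,1/L,2/L,\ldots,L\}$. The method $\WL_\gamma$ outputs the topology of a resolved $R\in\Gamma_L$ maximizing
$$\LL(R)+L\gamma(R),$$
with ties broken uniformly at random. It is symmetric if $\gamma$ is invariant under admissible permutations, as both of our choices will be.

\subsection{Large-deviations approach}

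Following~\cite{Roc12}, we compare methods by their {\it decay rate}
$$\alpha_{\mathbb M}(S)=\liminf_{L\to+\infty}-\frac1L\ln\P_S[\text{$\mathbb M$ fails on $L$ loci}].$$
A consistent symmetric method is {\it uniformly optimal} if, at every resolved $S$, its rate is at least that of every other such method.

Two trees are compared through Chernoff's function~\cite{Che52}
$$\psi_{S,R}(s)=-\ln\int f_S^{1-s}f_R^{s},\qquad 0<s<1.$$
We show in the appendix that, for lower semicontinuous $\gamma$, the method $\WL_\gamma$ has rate at least $\gamma$ provided that
\begin{equation}\label{eq:criterion}
\sup_{0<s<1}\left\{\psi_{S,R}(s)-(1-s)\gamma(S)-s\gamma(R)\right\}\ge0
\end{equation}
for all resolved $S,R$ with different topologies. For arbitrary $S,R\in\U$, let $\Delta(S,R)$ be the left side of~\eqref{eq:criterion} with $\gamma=\beta$. For resolved $S$ define
$$\eta(S)=\inf\{\Delta(S,R):R\in\U,\ \tp{R}\ne\tp{S}\}.$$

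\section{Results}

The proofs are collected in the appendix.

\subsection{A domination result}

We begin with the rate to be beaten.

\begin{claim}[ML/GLASS/MT and Bayes]\label{cl:ml}
For every design and every resolved $S$,
$$\alpha_{\mathrm{Bayes}}(S)\le\aml(S)=\beta(S).$$
\end{claim}

\begin{claim}[Domination]\label{cl:dom}
For every design, the method $\WL_{\beta+\eta}$ is consistent and symmetric, and its rate is at least $\aml(S)$ at every resolved $S$. Moreover:
\begin{enumerate}
\item If no bottleneck of $S$ is thin, its rate at $S$ is strictly larger than $\aml(S)$.
\item If some bottleneck of $S$ is thin, no consistent symmetric method has a rate larger than $\aml(S)$ at $S$.
\end{enumerate}
\end{claim}

If all $k_i\ge2$, no branch is thin, so the improvement is strict at every resolved tree. With one allele per species it first occurs with five species. An example is $(((\mathrm A,\mathrm B),\mathrm C),(\mathrm D,\mathrm E))$ when the branch above $\mathrm{ABC}$ is the only bottleneck.

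The reason is as follows. Suppose that no $X$--$Y$ coalescence occurs in $e$ at any locus. This is more likely when few $X$--$Y$ pairs are present. Conditionally on it, the lineages {\it within} $X$ and {\it within} $Y$ therefore coalesce unusually fast. The branch thus leaves a trace even when nothing coalesces across it, and ML makes no use of this trace.

\subsection{Decay rates: Three-taxon case}

Consider the design $(k,k,k)$ and a tree $S$ with internal branch $I=[\tau,\tau+t]$, where $\tau\ge0$ and $t>0$. Let $a,b,c$ be independent copies of Kingman's death process, which starts from $k$ at time $0$ and jumps from $j$ to $j-1$ at rate $\binom j2$. By Claim~\ref{cl:ml},
$$\aml(S)=-\ln\E\exp\left(-\int_I a(u)b(u)\,du\right).$$
Define
$$\alpha_*(S)=-\ln\E\exp\left(-\int_I a(u)\,\frac{b(u)+c(u)}2\,du\right).$$

\begin{claim}[Optimal rate]\label{cl:three}
In the design $(k,k,k)$, no symmetric method has a rate larger than $\alpha_*(S)$ at $S$, even if it is told $\tau$ and $t$. The method $\WL_{\alpha_*}$, which is told neither, has rate $\alpha_*(S)$ at every resolved $S$. If $k\ge2$, then
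$$\aml(S)<\alpha_*(S)\le2\aml(S).$$
\end{claim}

For $k=1$ both rates equal $t$, as in~\cite{Roc12}. The next claim describes the gap.

\begin{claim}[Asymptotics]\label{cl:asy}
Fix $k\ge2$. For fixed $\tau$, as $t\to0$,
\begin{align*}
\aml(S)&=\E[a(\tau)]^2\,t+O(t^2),\\
\alpha_*(S)-\aml(S)&=\tfrac14\,\E[a(\tau)^2]\,\Var[a(\tau)]\,t^2+O(t^3).
\end{align*}
For $\tau=0$, as $t\to+\infty$,
$$\aml(S)=t+\ln\left[\frac{2k+1}6\binom{2k}k\right]+o(1),\qquad\alpha_*(S)-\aml(S)\to g_k,$$
where $g_2=\ln\frac{216}{185}\approx0.155$ and $g_k\ge k/1600$ for every $k\ge2$.
\end{claim}

The constant $1/1600$ is not optimized. Its role is to show that the limiting gap grows linearly in $k$, as does the gain of ML itself over the single-allele rate $t$.

\subsection{Uniformly optimal methods}

\begin{claim}[Classification]\label{cl:class}
A uniformly optimal method exists if and only if the design is, up to order,
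$$(k,1,1),\qquad(1,1,1,1)\qquad\text{or}\qquad(k,k,k)$$
for some $k\ge1$. ML is uniformly optimal exactly for $(k,1,1)$ and $(1,1,1,1)$.
\end{claim}

\section{Discussion}

The optimality of ML found in~\cite{Roc12} depends on the sample being very small. For $(k,k,k)$ with $k\ge2$ another method takes the place of ML. Outside the designs of Claim~\ref{cl:class}, a method can be tuned to particular trees, but none is best for all of them.

Our comparisons fix the species tree and let $L$ grow. The number of loci needed before the advantage appears may depend on the tree. There is therefore no conflict between Claim~\ref{cl:dom} and the fact that a Bayes method minimizes the prior average of the failure probability for each $L$. The gain can also be modest. In the design $(k,k,k)$ it is at most a factor of two in the rate, and it is of lower order as $t\to0$.

Weighted likelihood needs more than GLASS does. It uses the population size, and we do not provide an efficient algorithm for large $n$. Like GLASS, it is analyzed here on exact coalescence times. Unknown population sizes and gene tree estimation error remain to be studied.

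\appendix

\section{Proofs}

\subsection{Preliminaries}

\paragraph{Likelihood ratios}
Let $S\le J$ and put $W_{S,J}=\int_0^\infty(N_S-N_J)$. On $\C(J)\subseteq\C(S)$,
\begin{equation}\label{eq:ratio}
f_S=f_J\,e^{-W_{S,J}},\qquad\|J-S\|\le W_{S,J}\le K^2\|J-S\|.
\end{equation}
For the lower bound, at any time in $[S_{ij},J_{ij})$ a lineage from $i$ and one from $j$ form a pair counted by $N_S$ and not by $N_J$. For the upper bound, each such pair of lineages at time $u$ is ancestral to a pair of alleles from species $i,j$ with $S_{ij}\le u<J_{ij}$, and there are fewer than $K^2$ pairs of alleles. Hence
\begin{equation}\label{eq:lambda}
\lambda(S,J):=-\ln\P_S[\C(J)]=-\ln\E_J[e^{-W_{S,J}}]\in\big[\|J-S\|,\,K^2\|J-S\|\big].
\end{equation}
Since $W_{S,S^e}=\int_{I_e}xy$, we have $\beta(S)=\min_e\lambda(S,S^e)$ for resolved $S$. In particular $\beta(S)$ lies between the shortest internal branch length and $K^2$ times that length.

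We will also use the following observation.
\begin{itemize}
\item[(V)] Let a clade $Y$ carry at least two alleles and form a single isolated population during an interval $I$ of positive length. For any fixed bounded $w>0$, the variable $\int_Iwy$ is not almost surely constant.
\end{itemize}
Indeed, with positive probability no two alleles of $Y$ coalesce before the end of $I$, and with positive probability two coalesce before its midpoint.

\paragraph{Contracting a branch}
The first part of the next lemma is a form of the sufficient condition for GLASS in~\cite{MR10}.

\begin{lemma}\label{lem:contract}
Let $S$ be resolved, $J\ge S$ and $\tp{J}\ne\tp{S}$. Then $J\ge S^e$ for some internal branch $e$. Moreover $\lambda(S,J)\ge\beta(S)$, with equality only if $J=S^e$ for a bottleneck $e$.
\end{lemma}

\noindent{\it Proof.} Suppose that $J\ge S^e$ holds for no $e$. Then every $e$ has $i\in X$ and $j\in Y$ with $J_{ij}<\max I_e$. By induction from the leaves and the ultrametric inequality, all entries of $J$ within $X\cup Y$ are less than $\max I_e$. The entries between $X\cup Y$ and its complement are at least $\max I_e$, since $J\ge S$. So every clade of $S$ is a clade of $J$, and $\tp{J}=\tp{S}$, a contradiction.

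If $J\ge S^e$, then $\C(J)\subseteq\C(S^e)$ and so $\lambda(S,J)\ge\lambda(S,S^e)\ge\beta(S)$. If also $J\ne S^e$, then $\P_{S^e}[\C(J)]<1$ by~\eqref{eq:lambda}. The set $\C(S^e)\setminus\C(J)$ then has positive measure and $f_S>0$ on it, so the first inequality is strict. \hfill$\square$

\medskip
We write $S^{e,\delta}$ for the tree obtained from $S^e$ by adding $\delta$ to all divergence times between $Y$ and $X\cup Z$. For small $\delta>0$ it is resolved and its topology differs from $\tp{S}$.

\paragraph{Continuity}
Comparing $S$ and $R$ with $S\vee R$ in~\eqref{eq:ratio} shows that $S\mapsto f_S$ is continuous in $L^1$. Coalescence times have no atoms, so $\P_S[\C(R)]$ is jointly continuous in $(S,R)$. Thus $\beta$ is continuous at resolved trees. It is also continuous at unresolved trees, because the shortest internal branch length tends to $0$ there.

By H\"older's inequality and $|p^s-q^s|\le|p-q|^s$, the function $\psi_{S,R}(s)$ is continuous in $(S,R)$ for each $s\in(0,1)$. Hence $\Delta$ is lower semicontinuous.

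\paragraph{Change of measure}
We use the classical argument of Bahadur~\cite{Bah60}. Write $\KL$ for relative entropy.

\begin{lemma}\label{lem:change}
Let $Q$ have a density $q$ such that $\ln(q/f_S)$ is bounded on $\{q>0\}$. Suppose that, on independent gene trees from $Q$, a method misses $\tp{S}$ with probability at least $1/2$ for infinitely many $L$. Then its rate at $S$ is at most $\KL(Q\|\P_S)$.
\end{lemma}

\noindent{\it Proof.} Fix $\eps>0$. By the law of large numbers, the event
$$\sum_\ell\ln(q/f_S)(G_\ell)\le L(\KL(Q\|\P_S)+\eps)$$
has $Q$-probability tending to $1$. For infinitely many $L$, its intersection with the event of missing $\tp{S}$ therefore has $\P_S$-probability at least $\frac13e^{-L(\KL(Q\|\P_S)+\eps)}$. \hfill$\square$

\paragraph{Weighted likelihood}
Let $S_L\in\U$ be obtained by rounding the entries of $S$ down to multiples of $1/L$. By~\eqref{eq:ratio},
\begin{equation}\label{eq:round}
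f_S\le e^{K^2/L}f_{S_L}.
\end{equation}
Note also that $|\Gamma_L|\le(L^2+1)^{n^2}$.

\begin{lemma}\label{lem:wl}
If $\gamma$ is lower semicontinuous and satisfies~\eqref{eq:criterion}, then $\WL_\gamma$ has rate at least $\gamma(S)$ at every resolved $S$.
\end{lemma}

\noindent{\it Proof.} First let $S\in\Gamma_L$ be resolved. A failure requires a resolved $R\in\Gamma_L$ with another topology and $\LL(R)+L\gamma(R)\ge\LL(S)+L\gamma(S)$. For each $s\in(0,1)$, Markov's inequality bounds the $\P_S$-probability of this event by
$$\exp\big(-L[\psi_{S,R}(s)+s\gamma(S)-s\gamma(R)]\big).$$
By~\eqref{eq:criterion}, the infimum over $s$ is at most $e^{-L\gamma(S)}$.

For any resolved $S$ and large $L$, we have $S_L\in\Gamma_L$ and $\tp{S_L}=\tp{S}$. By~\eqref{eq:round} and a union bound, the failure probability at $S$ is at most $e^{K^2}|\Gamma_L|e^{-L\gamma(S_L)}$. Finally, $\liminf_L\gamma(S_L)\ge\gamma(S)$. \hfill$\square$

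\subsection{ML/GLASS/MT and Bayes: Claim~\ref{cl:ml}}

\paragraph{Decay rate of ML}
Almost surely $\widehat S\ge S$. By Lemma~\ref{lem:contract}, a failure implies that, for some $e$, all gene trees lie in $\C(S^e)$. This has probability at most $(n-2)e^{-L\beta(S)}$.

Conversely, let $e$ be a bottleneck and obtain $R$ by adding $\delta$ to every entry of $S^{e,\delta}$. With probability $e^{-L\lambda(S,R)}$, all gene trees lie in $\C(R)$. Given this event, they are independent with a common law equivalent to $\P_R$. The minimum $i$--$j$ coalescence time then tends to $R_{ij}$ in probability, so $\widehat S\to R$, and ML fails with conditional probability tending to $1$. Thus $\aml(S)\le\lambda(S,R)$, which tends to $\beta(S)$ as $\delta\to0$.

\paragraph{Decay rate of Bayes}
Condition on the same event. Choose $\eps>0$ so that all trees within $\eps$ of $R$ have its topology, and put $\eps'=\min\{\delta,\eps/(8K^2)\}$. The set
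$$B=\{R'\in\U:R'\le R,\ \|R-R'\|\le\eps'\}$$
contains a neighborhood of the tree obtained by subtracting $\eps'/2$ from all entries of $R$. So it has prior mass $p>0$.

Suppose that $\|\widehat S-R\|\le\eps'$. By~\eqref{eq:ratio}, we have $\LL\ge\LL(\widehat S)-L\eps/4$ on $B$, while $\LL\le\LL(\widehat S)-L\eps/2$ at every tree whose topology is not $\tp{R}$. The posterior probability of $\tp{R}$ is then at least $1-e^{-L\eps/4}/p$. So Bayes also fails with conditional probability tending to $1$, and its rate is at most $\beta(S)$.

\subsection{Domination: Claim~\ref{cl:dom}}

\paragraph{Sign of $\Delta$}
Let $S$ be resolved, let $R\in\U$ have another topology, and put $J=S\vee R$. Since $\C(S)\cap\C(R)=\C(J)$, we have $\Delta(S,R)=\max_{[0,1]}\varphi$, where
$$\varphi(s)=-\ln\E_J\big[e^{-(1-s)W_{S,J}-sW_{R,J}}\big]-(1-s)\beta(S)-s\beta(R).$$
This function is continuous and concave on $[0,1]$. It is strictly concave unless $W_{S,J}-W_{R,J}$ is $\P_J$-almost surely constant. Its endpoint values are
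$$\varphi(0)=\lambda(S,J)-\beta(S),\qquad\varphi(1)=\lambda(R,J)-\beta(R).$$

Suppose first that $J$ is resolved. Its topology differs from that of $S$ or from that of $R$. The corresponding endpoint value is positive, by Lemma~\ref{lem:contract} if that tree is resolved and by~\eqref{eq:lambda} otherwise. So $\Delta(S,R)>0$.

If $J$ is unresolved, the same two facts give $\varphi(0)\ge0$ and $\varphi(1)\ge0$. Hence $\Delta(S,R)\ge0$ in all cases.

\paragraph{Case of equality}
Suppose that $\Delta(S,R)=0$. Then $J$ is unresolved, $\varphi(0)=\varphi(1)=0$, and $W_{S,J}-W_{R,J}$ is constant. By Lemma~\ref{lem:contract}, $J=S^e$ for a bottleneck $e$. So $J$ has exactly one node with three children, namely $X,Y,Z$. We show that $e$ is thin.
\begin{enumerate}
\item If $R$ is unresolved, then $\varphi(1)=0$ forces $R=J$. So $\int_{I_e}xy$ is constant. Conditioning on $x$ and then on $y$, observation (V) shows that $X$ and $Y$ each carry one allele.
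\item If $R$ is resolved, then $J=R^{e'}$ for a branch $e'$ of $R$. As $\tp{R}\ne\tp{S}$, the clades merging at the bottom of $e'$ are $Z$ and one of $X,Y$, say $X$. So $\int_{I_e}xy-\int_{I_{e'}}xz$ is constant. Conditioning on $(x,z)$ and then on $(x,y)$, observation (V) shows that $Y$ and $Z$ each carry one allele.
\end{enumerate}

\paragraph{Decay rate}
By~\eqref{eq:lambda}, $\Delta(S,R)\ge\varphi(0)\ge\|R\|-\|S\|-\beta(S)$. The set of $R$ with $\tp{R}\ne\tp{S}$ is closed and depends only on $\tp{S}$. Since $\Delta$ is lower semicontinuous, compactness shows that the infimum defining $\eta$ is attained and that $\eta$ is lower semicontinuous. Therefore $\eta(S)\ge0$, with strict inequality if no bottleneck is thin.

For resolved $S,R$ with different topologies,
$$\Delta(S,R)=\Delta(R,S)\ge\max\{\eta(S),\eta(R)\}.$$
Thus $\gamma=\beta+\eta$ satisfies~\eqref{eq:criterion}. Lemma~\ref{lem:wl} gives a rate of at least $\beta+\eta>0$. This proves everything in Claim~\ref{cl:dom} except its second item.

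\paragraph{Thin bottlenecks}
Let $e$ be a thin bottleneck, and take a consistent symmetric method.

If $X$ and $Y$ each carry one allele, then $W_{S,S^e}$ is constant and equal to $\beta(S)$. So $Q=\P_{S^{e,\delta}}$ satisfies $\KL(Q\|\P_S)\le\beta(S)+K^2\delta$. By consistency, the method misses $\tp{S}$ under $Q$ with probability tending to $1$. Apply Lemma~\ref{lem:change} and let $\delta\to0$.

Otherwise we may assume that $Y$ and $Z$ each carry one allele. Let $Q$ be $\P_S$ conditioned on $\C(S^e)$, so that $\KL(Q\|\P_S)=\beta(S)$. Its density is proportional to $f_{S^e}\exp(-\int_{I_e}x)$, which is invariant under exchanging the species $Y$ and $Z$. This exchange is admissible and changes $\tp{S}$. So the method outputs $\tp{S}$ with probability at most $1/2$ under $Q$, and Lemma~\ref{lem:change} applies again.

\subsection{Three-taxon case: Claims~\ref{cl:three} and~\ref{cl:asy}}

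\paragraph{Definitions}
Let $S$ have topology $\mathrm{AB}|\mathrm C$ and internal branch $I=[\tau_1,\tau_2]$. Put
$$U=\frac12\int_Iab,\qquad U'=\frac12\int_Iac,\qquad\xi_I=\E[e^{-U}\mid a].$$
Given $a$, the variables $U$ and $U'$ are independent and identically distributed. Hence
\begin{equation}\label{eq:square}
e^{-\alpha_*(S)}=\E[\xi_I^2],\qquad e^{-\aml(S)}-e^{-\alpha_*(S)}=\tfrac12\E\big[(e^{-U}-e^{-U'})^2\big].
\end{equation}
For $k\ge2$ the last quantity is positive by (V). Also $\E[\xi_I^2]\ge\E[e^{-U}]^2\ge\E[e^{-2U}]^2$. This proves $\aml<\alpha_*\le2\aml$.

\paragraph{Upper bound}
Let $J$ be the star tree with divergence time $\tau_2$. Under $\P_J$, the lineage counts of $\mathrm A,\mathrm B,\mathrm C$ up to time $\tau_2$ are distributed as $a,b,c$. Let $Q$ have density $q=f_Je^{\alpha_*(S)-U-U'}$. It is invariant under exchanging $\mathrm B$ and $\mathrm C$, and $\ln(q/f_S)=\alpha_*(S)+U-U'$. So $\KL(Q\|\P_S)=\alpha_*(S)$. Under $Q$, a symmetric method outputs $\mathrm{AB}|\mathrm C$ with probability at most $1/2$, whether or not it depends on $\tau_1,\tau_2$. By Lemma~\ref{lem:change}, its rate is at most $\alpha_*(S)$.

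\paragraph{Comparing two trees}
The function $\alpha_*$ is continuous. By Lemma~\ref{lem:wl} with $s=1/2$, Claim~\ref{cl:three} will follow once we show that
\begin{equation}\label{eq:key}
\int\sqrt{f_Sf_R}\le e^{-[\alpha_*(S)+\alpha_*(R)]/2}
\end{equation}
for all resolved $S,R$ with different topologies. After renaming the trees and species, we may take $S$ as above and $R$ with topology $\mathrm{AC}|\mathrm B$ and internal branch $I'=[\tau_1',\tau_2']$, where $\tau_2\le\tau_2'$.

In $J=S\vee R$, species $\mathrm A$ and $\mathrm C$ merge at time $m=\max\{\tau_2,\tau_1'\}$, and $\mathrm B$ joins them at $\tau_2'$. If $d$ counts the lineages of population $\mathrm{AC}$, then
$$W_{S,J}\ge\int_Iab+\int_m^{\tau_2'}bd,\qquad W_{R,J}=\int_{\tau_1'}^mac=:2V.$$
Let $h(i,j)$ be the expectation of $\exp(-\frac12\int_0^{\tau_2'-m}\zeta\zeta')$, where $\zeta,\zeta'$ are independent Kingman death processes started from $i,j$. Such processes can be coupled monotonically in their starting points, so $h$ is nonincreasing in each argument. The Markov property at time $m$ gives
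\begin{equation}\label{eq:step1}
\int\sqrt{f_Sf_R}\le\E\big[e^{-U-V}h(b(m),a(m)+c(m))\big]\le\E\big[e^{-U-V}h(b(m),c(m))\big].
\end{equation}

\paragraph{Switching paths}
Next we show that
\begin{equation}\label{eq:step2}
\E\big[e^{-U-V}\{h(a(m),c(m))-h(b(m),c(m))\}\big]\ge0,
\end{equation}
by path switching in the style of~\cite{KM59}. Fix the path $c$. If $a(m)\ne b(m)$, exchange $a$ and $b$ on the maximal interval ending at $m$ on which they differ. The two paths start at the same value and move by unit jumps at distinct times. So they agree just before this interval, and $a-b$ has constant sign on it.

The exchange is an involution on pairs of death paths on $[0,m]$, and it preserves the unordered pair $\{a(u),b(u)\}$ at every time. The joint density of the paths is the product of their jump rates times $\exp(-\int_0^m[\binom a2+\binom b2])$. It depends only on these unordered pairs, so the exchange preserves the law. It also preserves $U$.

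Pair each configuration having $a(m)<b(m)$ with its image, and let $\widetilde V$ be the value of $V$ at the image. Their combined contribution to~\eqref{eq:step2} is
$$e^{-U}\big(e^{-V}-e^{-\widetilde V}\big)\big\{h(a(m),c(m))-h(b(m),c(m))\big\}.$$
The exchange raises the path $a$, so $\widetilde V\ge V$. The last factor is nonnegative by the monotonicity of $h$. This proves~\eqref{eq:step2}.

\paragraph{Decay rate}
Let $a,b,c$ now run independently for all time. By~\eqref{eq:step1}, \eqref{eq:step2}, the Markov property and the Cauchy--Schwarz inequality,
\begin{align*}
\int\sqrt{f_Sf_R}&\le\E\big[e^{-U-V}h(a(m),c(m))\big]=\E\exp\left(-\frac12\int_Iab-\frac12\int_{I'}ac\right)\\
&=\E[\xi_I\xi_{I'}]\le\sqrt{\E[\xi_I^2]\,\E[\xi_{I'}^2]}.
\end{align*}
By~\eqref{eq:square} this is~\eqref{eq:key}, and Claim~\ref{cl:three} is proved.

\paragraph{Asymptotics as $t\to0$}
The variables $U$ and $U'$ are $O(t)$. Outside an event of probability $O(t)$, none of $a,b,c$ jumps in $I$. This gives the expansion of $\aml$. It also shows that the last term of~\eqref{eq:square} equals
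$$\frac{t^2}8\E\big[a(\tau)^2(b(\tau)-c(\tau))^2\big]+O(t^3)=\frac{t^2}4\E[a(\tau)^2]\Var[a(\tau)]+O(t^3).$$
Since $e^{-\aml(S)}=1+O(t)$, the gap $\alpha_*-\aml$ has the same expansion.

\paragraph{Asymptotics as $t\to+\infty$}
For death processes started from $i,j,l$, put
\begin{align*}
H(i,j)&=\E\exp\left(-\int_0^\infty(ab-1)\right),\\
H_*(i,j,l)&=\E\exp\left(-\int_0^\infty\left(a\,\frac{b+c}2-1\right)\right).
\end{align*}
When $\tau=0$, bounded convergence gives $e^{t-\aml(S)}\to H(k,k)$ and $e^{t-\alpha_*(S)}\to H_*(k,k,k)$. We have $H(1,1)=H_*(1,1,1)=1$. At all other states, conditioning on the first jump gives
\begin{align}
\left[\tbinom i2+\tbinom j2+ij-1\right]H(i,j)&=\tbinom i2H(i-1,j)+\tbinom j2H(i,j-1),\label{eq:rec}
\end{align}
and $H_*=TH_*$, where
\begin{align*}
TF(i,j,l)&=\frac1\Lambda\left[\tbinom i2F(i-1,j,l)+\tbinom j2F(i,j-1,l)+\tbinom l2F(i,j,l-1)\right],\\
\Lambda&=\tbinom i2+\tbinom j2+\tbinom l2+\tfrac12i(j+l)-1.
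\end{align*}
Substitution shows that~\eqref{eq:rec} is solved by $H(i,j)=6\,i!\,j!/(i+j+1)!$, which gives the expansion of $\aml$. The values of $H_*$ at $(2,1,1)$, $(1,2,1)$, $(1,2,2)$, $(2,2,1)$, $(2,2,2)$ are $\frac12,\frac23,\frac49,\frac7{24},\frac{37}{216}$. As $H(2,2)=\frac15$, we get $g_2=\ln\frac{216}{185}$.

For general $k$, let $F(i,j,l)=\sqrt{H(i,j)H(i,l)}$ and $r_{ij}=(i+j+1)/i$. Since $H(i-1,j)=r_{ij}H(i,j)$,
$$\Lambda\,\frac{TF}F=\tbinom i2\sqrt{r_{ij}r_{il}}+\tbinom j2\sqrt{r_{ji}}+\tbinom l2\sqrt{r_{li}}.$$
Use $\sqrt{rr'}\le(r+r')/2$ in the first term and $\sqrt r=\frac12(1+r)-\frac12(\sqrt r-1)^2$ in the other two. By~\eqref{eq:rec},
$$\frac{TF}F\le1-\frac{\binom j2(\sqrt{r_{ji}}-1)^2+\binom l2(\sqrt{r_{li}}-1)^2}{2\Lambda}.$$
In particular $H_*\le F$, by induction on $i+j+l$.

Suppose that $k\ge2$ and $i,j,l\in(k/2,k]$. Both binomial coefficients are then at least $k^2/16$. Both squares exceed $1/20$, because $r_{ji},r_{li}\ge3/2$. Also $\Lambda\le5k^2/2$. So $TF\le(1-\frac1{800})F$ at these states. Each of the first $\lceil k/2\rceil$ jumps from $(k,k,k)$ starts at such a state. Hence
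$$H_*(k,k,k)\le T^{\lceil k/2\rceil}F(k,k,k)\le e^{-k/1600}H(k,k),$$
that is, $g_k\ge k/1600$.

\subsection{Classification: Claim~\ref{cl:class}}

In the designs $(k,1,1)$ and $(1,1,1,1)$ every internal branch is thin, so ML is uniformly optimal by Claim~\ref{cl:dom}. The design $(k,k,k)$ is covered by Claim~\ref{cl:three}. For every other design, we find a tree at which rates arbitrarily close to a certain value $D$ are attainable. We then show that a method attaining $D$ there is worse than ML somewhere else.

\paragraph{Definitions}
Partition the species into nonempty sets $X,Y,Z$ with two properties: $X\cup Y$ carries at least three alleles, and no admissible permutation maps $Z$ onto $X$ or $Y$. This is possible in each remaining design:
\begin{itemize}
\item if $n=3$, let $Z$ be a species whose sample size occurs only once;
\item if $n=4$, let $X$ be a species with at least two alleles, and let $|Y|=1$, $|Z|=2$;
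\item if $n\ge5$, let $|X|=2$, $|Y|=n-3$ and $|Z|=1$.
\end{itemize}
Fix resolved trees of height less than $1$ on $X,Y,Z$, and join all three at time $1$ to form $J$. Obtain $S$ from $J$ by lowering the $X$--$Y$ times to $1-t$. Then $J=S^e$ for the new branch $e$. Put
$$W=W_{S,J},\qquad D=\E_J[W]\le K^2t,\qquad\sigma^2=\Var_J[W].$$
By (V), $\sigma^2>0$. We claim that, for small enough $t$:
\begin{enumerate}
\item[(a)] $\P_S[\C(\pi S)]\le e^{-D}$ for every admissible $\pi$ with $\pi S\ne S$;
\item[(b)] $\KL(\P_R\|\P_S)\ge D$ for every resolved $R$ with $\tp{R}\ne\tp{S}$.
\end{enumerate}

For (a), note that $\pi J=J$ would force $\pi$ to permute $X,Y,Z$, hence to fix $Z$, hence to fix $S$. So $\pi J\ne J$. The two arrays have the same sum, so some entry of $\pi J$ exceeds that of $J$ by an amount $\kappa>0$ independent of $t$. By~\eqref{eq:lambda}, $\lambda(S,S\vee\pi S)\ge\kappa-t\ge D$ for small $t$.

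For (b), the divergence is infinite unless $R\ge S$, in which case it equals $\E_R[W_{S,R}]$. By Lemma~\ref{lem:contract}, $R\ge S^{e'}$ for some $e'$. If $e'\ne e$, then $W_{S,R}$ is at least the length of $e'$, which exceeds $D$ for small $t$. If $e'=e$, then $R\ge J$, the counts $x,y$ are independent up to time $1$ under $\P_R$, and
$$\E_R[W_{S,R}]\ge\int_{I_e}\E_R[x]\,\E_R[y]\ge\int_{I_e}\E_J[x]\,\E_J[y]=D.$$
The second inequality comes from a coupling. Each population of $J$ is a union of populations of $R$, and we keep its total lineage count under $R$ at least as large as its count under $J$. This is possible because, when the two counts agree, the coalescence rate under $R$ is no larger than under $J$. Merging populations preserves the inequalities.

Fix such a $t$ from now on.

\paragraph{A method tuned to $S$}
Let $0<\theta<D$, and let $\mathcal O$ be the set of admissible relabelings of $S$. Say that $S'\in\mathcal O$ {\it passes} if $\LL(S')\ge\LL(\widehat S)-L\theta$. If some member passes, output the topology of one chosen uniformly among them. Otherwise output $\tp{\widehat S}$. This method is symmetric.

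It is also consistent. Let $R$ be the true tree and let $S'\in\mathcal O$ have another topology. We have $\LL(\widehat S)-\LL(S')\ge\LL(R)-\LL(S')$. By (b), relabeled, and the law of large numbers, this exceeds $L\theta$ with probability tending to $1$.

Its rate at $S$ is at least $\theta$. By (a), the probability that some other member of $\mathcal O$ passes is at most $n!\,e^{-LD}$. Suppose that $S$ does not pass. By~\eqref{eq:round} applied to $\widehat S$, either $\|\widehat S\|>L$ or some $R\in\Gamma_L$ has $\LL(R)-\LL(S)>L\theta-K^2$. The first event has probability at most $n^2e^{-L(L-1)}$. By Markov's inequality, the second has probability at most $|\Gamma_L|e^{K^2-L\theta}$.

A uniformly optimal method must therefore have rate at least $D$ at $S$. By comparison with ML, it must also have rate at least $\beta$ everywhere.

\paragraph{The two requirements conflict}
For small $\eps>0$, let $\delta=2\eps^2\sigma^2$ and $R=S^{e,\delta}$. The shortest internal branch of $R$ has length $\delta$, so $\beta(R)\ge\delta$. The trees $R$ and $J$ agree up to time $1$, so $W$ has the same law under both. Hence
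$$q=\big(1-\eps(W-D)\big)f_R$$
is the density of a probability $Q$, and $\E_Q[W]=D-\eps\sigma^2$. Using $\ln v\le v-1$ and $W_{S,R}\le W+K^2\delta$, we obtain for small $\eps$
\begin{align*}
\KL(Q\|\P_R)&\le\eps^2\sigma^2<\beta(R),\\
\KL(Q\|\P_S)&=\KL(Q\|\P_R)+\E_Q[W_{S,R}]\le D-\eps\sigma^2+(1+2K^2)\eps^2\sigma^2<D.
\end{align*}
For each $L$, any method misses one of $\tp{R},\tp{S}$ with $Q$-probability at least $1/2$. One of these two alternatives occurs for infinitely many $L$. By Lemma~\ref{lem:change}, the method has rate less than $\beta(R)$ at $R$ or less than $D$ at $S$. So it is not uniformly optimal.

\end{document}
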